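# Intrinsic Lag Sparsity of High-Dimensional Linear Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** An invertible linear process with summable moving average coefficients has summable autoregressive coefficients. This fact has been used to motivate group Lasso estimation of supervised factor models, and we ask how much sparsity it delivers. Let the moving average coefficients lie in an $\ell_q$-ball of radius $R$, and let the singular values of the transfer function be at least $\delta$. Let $p^*$ be the critical exponent above which the autoregressive coefficients lie in a common $\ell_p$-ball. We prove that $p^*=q$ for $q<1$, whereas $p^*=2$ for $1<q<2$. At $q=1$, we have $p^*=1$ if and only if $\alpha R\le1$, where $\alpha$ bounds the cosine of the angle between the response and predictor factor spaces. Beyond this threshold, $2-p^*$ is of order $\delta$. The group Lasso then has a polynomial rate even for moving average orders close to the sample size, but the exponent vanishes with $\delta$. In fixed dimension no tuning repairs this, while a thresholded Yule–Walker estimator attains the minimax rate.

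## 1 Introduction

Long autoregressions with a sparsity penalty are a standard tool for forecasting many series at once. Their theory usually assumes that the autoregressive coefficients are sparse (Nardi and Rinaldo, 2011; Basu and Michailidis, 2015; Kazemipour et al., 2017), or imposes a parametric lag structure (Wilms et al., 2017; Zheng, 2022). Huang, Lu and Li (2023), henceforth HLL, take a different view. They study an $N$-dimensional linear process in its moving average (MA) and vector autoregressive (VAR) forms,

$$
y_t=\varepsilon_t+\sum_{j\ge1}\Psi_j\varepsilon_{t-j},\qquad y_t=\sum_{j\ge1}A_jy_{t-j}+\varepsilon_t. \tag{1.1}
$$

They call it a supervised factor model when the coefficients share low-dimensional column and row spaces. They observe that some lag sparsity is automatic: if the $\Psi_j$ are summable and the process is invertible, then the $A_j$ lie in an $\ell_1$-ball.

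This holds for each process by Wiener's lemma. However, the radius depends on the process, and in the theorems of HLL it is controlled by a separate assumption of exponential decay. This paper asks: *how much lag sparsity does invertibility itself deliver, and is it enough for the group Lasso?*

The closest earlier work is in harmonic analysis. Nikolski (1999) showed that the $\ell_1$-norm of the coefficients of $1/f$ cannot in general be bounded in terms of that of $f$ and $\min|f|$. See Gröchenig and Klotz (2013) for bounds under smoothness, and Ohrysko (2026) for recent work. Marcinkiewicz (1940) showed that Gevrey functions operate on scalar Fourier series with $\ell_q$ coefficients when $q<1$. Rudin (1962) showed that only analytic functions map $\ell_1$ series to $\ell_p$ series with $p<2$. We borrow from these two papers the idea of studying the coefficients of $e^{itf}$. None of these results identifies the uniform sparsity exponent of an inverse, and it is this exponent that governs estimation rates.

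Our first contribution concerns that exponent, uniformly in the dimension and the ranks (Theorem 1). Weak $\ell_q$ sparsity passes intact from the MA form to the VAR form when $q<1$, and is lost entirely when $q>1$. Absolute summability, the condition of HLL, is the critical case. There we locate the exact threshold at which sparsity starts to be lost, and determine the order of what survives.

The second contribution is a pair of upper and lower bounds for the estimator of HLL (Theorems 2 and 3). The upper bound needs no fixed decay rate. The lower bound concerns the estimator itself and also covers hard-thresholding. It requires badly behaved processes whose memory fits inside the sample, and we construct them by placing lags at random.

The third contribution shows that the loss is due to the method. A polynomial-time estimator that thresholds autocovariances avoids it (Theorem 4).

Section 2 treats the exponent, Section 3 treats estimation, and Section 4 concludes. All proofs are in the Appendix. For a matrix function $F(z)=\sum_jF_jz^j$, write $|F|_p=(\sum_j\|F_j\|_{\rm op}^p)^{1/p}$ and $\|F\|_\infty=\sup_{|z|=1}\|F(z)\|_{\rm op}$. For a tensor $\Delta$ with frontal slices $\Delta_j$, write $\|\Delta\|_\ddagger=\sum_j\|\Delta_j\|_{\rm F}$. A prime denotes the transpose and $\mathsf H$ the conjugate transpose. Constants $c$ and $C$, and those implicit in $\lesssim$ and $\asymp$, never depend on the dimension, the ranks, the orders or the sample size.

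## 2 Lag sparsity of linear time series

### 2.1 Low-rank linear processes and the critical exponent

Let $\Psi(z)=I+\sum_{j\ge1}\Psi_jz^j$ and $A(z)=I-\sum_{j\ge1}A_jz^j=\Psi(z)^{-1}$. The response and predictor factor spaces are the joint column space and the joint row space of the $\Psi_j$. By Proposition 1 of HLL, they are also those of the $A_j$. Denote their dimensions by $r_1,r_2\ge1$ and their orthogonal projections by $\Pi_1,\Pi_2$, and put $r=r_1\wedge r_2$. Full rank is allowed.

Fix $0<q<2$, $R>0$, $0<\delta<1$ and $0<\alpha\le1$, and put $\kappa=(1+R)/\delta$. Let $\mathcal P=\mathcal P_q(R,\delta,\alpha)$ consist of all $\Psi$, of any dimension, such that $|\Psi|_1<\infty$, $\det\Psi(z)\neq0$ for $|z|\le1$, and

$$
|\Psi-I|_q\le R,\qquad \|\Psi-I\|_\infty\le R,\qquad \|\Psi^{-1}\|_\infty\le1/\delta,\qquad \|\Pi_2\Pi_1\|_{\rm op}\le\alpha .
$$

The second condition follows from the first when $q\le1$. The third reads $\mu_{\min}(\Psi)\ge\delta^2$ in the notation of HLL. The fourth bounds the cosine of the smallest angle between the two factor spaces, and is void when $\alpha=1$.

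The uniform radius and the critical exponent are

$$
\mathcal R_p=\sup_{\Psi\in\mathcal P}\ r^{-p/2}\sum_{j\ge1}\|A_j\|_{\rm F}^p,\qquad p^*=\inf\{p>0:\mathcal R_p<\infty\}.
$$

Parseval's identity gives $\mathcal R_2<\infty$. Thus $p^*=2$ means that no weak $\ell_p$ sparsity is guaranteed.

### 2.2 Value of the critical exponent

We first record that poorly sparse inverses occur at moderate MA orders.

**Proposition 1 (Dense autoregressive forms).** *Suppose that $q=1$ and $\alpha R>1$, or that $q>1$. There is $p_0\in(1,2]$, with*

$$
p_0\ge2-\frac{8\delta}{\alpha(1-\delta)\log(\alpha R)}\ \text{ if }q=1,\qquad p_0=2\ \text{ if }q>1,
$$

*such that for each $0<p<p_0$ there is $\eta>0$ with the following property. For all small $\zeta>0$ and all $N\ge2$, the class $\mathcal P$ contains a process with $r_1=r_2=1$ and MA order at most $\zeta^{\eta-2}$, for which $\|A_j\|_{\rm F}\ge\zeta$ at no fewer than $\zeta^{-p-\eta}$ lags.*

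**Theorem 1 (Critical exponent).**

*(i) If $q<1$, then $p^*=q$, and every $\Psi\in\mathcal P$ satisfies*

$$
\sum_{j\ge1}\|A_j\|_{\rm op}^q\le\exp\{C_q\,\kappa^{q/(1-q)}\},
$$

*where $C_q$ depends only on $q$. The power is sharp: if $\alpha R>1$, then $\log\mathcal R_q\asymp\delta^{-q/(1-q)}$ as $\delta\to0$.*

*(ii) If $q=1$, then $p^*=1$ if and only if $\alpha R\le1$. When $\alpha R>1$,*

$$
\frac{0.8\,\delta}{1+R}\le2-p^*\le\frac{8\delta}{\alpha(1-\delta)\log(\alpha R)}. \tag{2.1}
$$

*When $\alpha=1$, $R\ge2$ and $\delta\le1/3$, we have $2-p^*\asymp\delta/R$ with absolute constants.*

*(iii) If $1<q<2$, then $p^*=2$.*

The theorem has three consequences. First, poor conditioning costs only a constant when $q<1$, but it enters the exponent when $q=1$. Secondly, an angle between the response and predictor spaces protects sparsity, and the dynamic factor model, in which the two spaces coincide, has no such protection. Finally, exchanging $\Psi$ and $A$ gives the same results for the impulse responses of a weakly sparse VAR.

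*Remark 1.* The possibility that $\mathcal R_1=\infty$ is the phenomenon studied by Nikolski (1999). Part (ii) adds that a whole interval of exponents fails, that some exponent below 2 always survives, and how close to 2 that exponent must be.

## 3 High-dimensional estimation

### 3.1 Group Lasso without a fixed decay rate

We observe $y_1,\dots,y_T$, where $T\to\infty$ and $2\le N\le T^{1-\epsilon}$ for a fixed $\epsilon>0$. The running order $T_0\le T/2$ is deterministic. Put

$$
T_1=T-T_0,\qquad \zeta=\sqrt{(N+\log T)/T},\qquad \nu=N(\log T)^4/T .
$$

Estimators are padded with zeros beyond lag $T_0$, and the error is $e(\widehat{\mathcal A})=\sum_{j\ge1}\|\widehat A_j-A_j\|_{\rm F}^2$.

**Assumption 1 (Errors).** We have $\varepsilon_t=\Sigma^{1/2}\xi_t$, where the $\xi_t$ are i.i.d. with independent, centred, unit-variance, $\sigma^2$-sub-Gaussian entries. The eigenvalues of $\Sigma$ lie in $[\sigma^{-2},\sigma^2]$, and $\sigma\ge1$ is fixed.

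**Assumption 2 (Orders).** We have $\Psi_j=0$ for $j>L$, and $T_0\ge\kappa L\log T$.

Some condition of the second kind is necessary, because lags beyond the sample cannot be estimated. This one allows $L\asymp T/\log T$.

Let $\mathcal L(\mathcal B)=(2T_1)^{-1}\sum_{t>T_0}\|y_t-\sum_{j\le T_0}B_jy_{t-j}\|_2^2$. The estimator of HLL is

$$
\widehat{\mathcal A}\in\arg\min\{\mathcal L(\mathcal B)+\lambda\|\mathcal B\|_\ddagger\}, \tag{3.1}
$$

where the joint column and row spaces of the $B_j$ are constrained to have dimensions at most $r_1$ and $r_2$.

**Theorem 2 (Group Lasso upper bound).** *Suppose that Assumptions 1 and 2 hold, and that $\mathcal R_p<\infty$ for some $p<2$. If $\lambda=C_1\sqrt r\,\zeta$ with a large enough constant $C_1$, then, uniformly over $\mathcal P$,*

$$
e(\widehat{\mathcal A})=O_P(r\zeta^{2-p}).
$$

By Theorem 1, one may take $p=q$ when $q<1$. When $q=1$, one may take any $p>1$ if $\alpha R\le1$, and $p=2-0.8/\kappa$ otherwise. Hence invertibility does yield a polynomial rate. For comparison, the decay parameter of HLL may here have $\log(1/\rho)\asymp1/L$, in which case their Theorem 2 requires $T\gtrsim NL^2$.

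### 3.2 Limits of lag selection

Consider any estimator that satisfies, for some possibly data-dependent $\lambda\ge0$,

$$
\langle\nabla_{B_j}\mathcal L(\widehat{\mathcal A}),\widehat A_j\rangle+\lambda\|\widehat A_j\|_{\rm F}=0,\qquad 1\le j\le T_0. \tag{3.2}
$$

Rescaling one slice preserves the rank constraints, so every local minimizer in (3.1) satisfies (3.2). With $\lambda=0$, so do least squares on any selected set of lags and every fixed point of the hard-thresholding algorithm of HLL.

**Theorem 3 (Lag selection lower bound).** *In the setting of Proposition 1, fix $0<p<p_0$, and take its process at level $\zeta$ with $N(0,I)$ errors. For any $T_0\le T/2$, with probability tending to one, every solution of (3.2) whose slices have rank at most a fixed constant obeys*

$$
e(\widehat{\mathcal A})\gtrsim\frac{\zeta^{-p}\{T^{-1}+(\lambda\wedge\zeta)^2\}}{1+\nu T_0}.
$$

For fixed $N$, the error is at least $T^{p/2-1-o(1)}$ for every running order, even if an oracle chooses $\lambda$. In particular, let $q=1$ and fix $\alpha R>1$. For small $\delta$, the worst-case error of the best-tuned group Lasso then lies between $T^{-C\delta}$ and $T^{-c\delta}$, with $c$ and $C$ free of $\delta$. When $q>1$, it has no polynomial rate. For growing $N$, the tuning of Theorem 2 with $T_0=\lceil\kappa L\log T\rceil$ gives $e(\widehat{\mathcal A})\gtrsim\zeta^{2-p}$.

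### 3.3 Yule–Walker estimation with thresholding

When $q\le1$, the autocovariances $\Gamma(k)=\mathbb E\,y_ty_{t-k}'$ inherit the sparsity of the MA form. We therefore threshold before inverting. Thresholding of autocovariances was studied by Xiao and Wu (2012), and a similar eigenvalue correction by McMurry and Politis (2010). Let $\mu=\delta^2/\sigma^2$, and let $C_0$ be the constant of Lemma 3.

1. Compute $\widehat\Gamma(k)=(T-k)^{-1}\sum_{t>k}y_ty_{t-k}'$ for $0\le k\le T_0$. For $k\ge1$, set the singular values not exceeding $2C_0\zeta$ to zero, and call the result $\widetilde\Gamma(k)$.
2. Evaluate $\widehat\Gamma(0)+\sum_{k=1}^{T_0}\{\widetilde\Gamma(k)z^k+\widetilde\Gamma(k)'z^{-k}\}$ at the $(2T_0+1)$-th roots of unity. Raise all eigenvalues below $\mu/2$ to $\mu/2$. Invert the discrete Fourier transform to obtain $\check\Gamma(k)$ for $|k|\le T_0$.
3. Solve $\sum_{j=1}^{T_0}\check A_j\check\Gamma(k-j)=\check\Gamma(k)$ for $1\le k\le T_0$.

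**Theorem 4 (Thresholded Yule–Walker estimator).** *Suppose that $q\le1$ and Assumptions 1 and 2 hold. For every $\Psi\in\mathcal P$, with probability at least $1-C/T$,*

$$
e(\check{\mathcal A})\lesssim r\zeta^{2-q}.
$$

*If $N$ is fixed and $L\ge T^{2/3}$, this rate is minimax: every estimator has error at least $c\zeta^{2-q}$, with probability at least $1/2$, for some process satisfying these assumptions.*

The exponent no longer involves $R$, $\delta$ or $\alpha$. Take $q=1$, fixed $N$, and the largest $L$ that Assumption 2 permits. The minimax rate is then $(\log T/T)^{1/2}$, and the group Lasso attains its exponent if and only if $\alpha R\le1$.

## 4 Conclusion and discussion

Invertibility transfers weak $\ell_q$ sparsity to the VAR form when $q<1$. Under absolute summability alone it transfers only a part, and lag selection can be polynomially slower than necessary.

Three directions remain open. First, for $\alpha R>1$ we have determined $2-p^*$ only up to constant factors. Secondly, Theorem 4 is shown to be optimal only for fixed $N$, and its estimator does not exploit loadings shared across lags. Finally, the lower bounds are worst-case statements about processes with many long lags, and their relevance to empirical data has not been examined.

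## Appendix: Technical details

### A.1 Notation and preliminaries

Put $F=\Psi-I$ and $M=1+R$. The Bessel coefficients are defined by $\exp\{\theta(w-w^{-1})/2\}=\sum_{n\in\mathbb Z}J_n(\theta)w^n$, and we write $\Lambda_p(\theta)=\sum_n|J_n(\theta)|^p$. We have $\sum_nJ_n(1)^2=1$, $\max_n|J_n(1)|=J_0(1)<0.77<e^{-1/4}$, and $\Lambda_1\ge J_0+2J_1$. Hence

$$
\Lambda_p(1)>e^{(2-p)/4}\quad(0<p<2),\qquad \Lambda_1(\theta)\ge1+\theta-O(\theta^2)\quad(\theta\downarrow0). \tag{A.1}
$$

**A Chebyshev expansion.** We use the device of Demko, Moss and Smith (1984). Let

$$
Y=\frac{(M^2+\delta^2)I-2\Psi^{\mathsf H}\Psi}{M^2-\delta^2},\qquad \varrho=\frac{M-\delta}{M+\delta}\le e^{-2/\kappa},\qquad Q_k=\mathsf T_k(Y)\Psi^{\mathsf H},
$$

where $\mathsf T_k$ is the $k$-th Chebyshev polynomial. On $|z|=1$ the spectrum of $Y$ lies in $[-1,1]$, so $\|Q_k\|_\infty\le M$. The identity $1+2\sum_{k\ge1}\varrho^k\mathsf T_k(y)=(1-\varrho^2)/(1-2\varrho y+\varrho^2)$ gives

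$$
A=(\Psi^{\mathsf H}\Psi)^{-1}\Psi^{\mathsf H}=(M\delta)^{-1}\Big(Q_0+2\sum_{k\ge1}\varrho^kQ_k\Big). \tag{A.2}
$$

Under Assumption 2, $Q_k$ contains no power above $z^{kL}$. Therefore $\|A_j\|_{\rm op}\lesssim e^{-2j/(\kappa L)}$, and

$$
\sum_{j>T_0}\|A_j\|_{\rm op}\lesssim1/T. \tag{A.3}
$$

**A rank-one family.** Let $u,v$ be unit vectors with $v'u=\alpha$, and let $h$ be a real polynomial with $h(0)=0$. Define $\rho_0$ by $1/(\alpha\rho_0)=1+\delta/\{\alpha(1-\delta)\}$. If $\|h\|_\infty\le\rho_0$, then $\Psi=I+h\,uv'$ is invertible on the closed disc, with

$$
A=I-a\,uv',\qquad a=\frac h{1+\alpha h}=\sum_{i\ge1}(-\alpha)^{i-1}h^i . \tag{A.4}
$$

Moreover, $\|A\|_\infty\le1+\rho_0/(1-\alpha\rho_0)=1/\delta$. So $\Psi\in\mathcal P$ provided that also $|h|_q\vee\|h\|_\infty\le R$.

### A.2 Proofs of the results in Section 2

The two lemmas used here are stated and proved in Section A.2.3.

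#### A.2.1 Proof of Proposition 1

Call $p\in(0,2)$ admissible if there are $\theta,\tau>0$ and $0<\rho<\rho_0\wedge R$ such that

$$
\Lambda_p(\theta)(\alpha\rho)^{p\theta/\tau}>1, \tag{A.5}
$$

and such that $\rho e^\tau\le R$ in the case $q=1$. Decreasing $\tau$ slightly, we may assume that $\theta/\tau$ is rational.

For admissible $p$, take $\Phi,k,\beta$ from Lemma 1 and put $h=\rho\Phi$ in (A.4). By Lemma 1(a), the process lies in $\mathcal P$ for large $m$. Let $L_m$ be its MA order, let $\zeta_m=(\alpha\rho)^k\beta$, and let $s_m$ count the coefficients of $a$ with modulus at least $\zeta_m$. Lemma 1 gives

$$
s_m\zeta_m^p\ge\{\Lambda_p(\theta)(\alpha\rho)^{p\theta/\tau}\}^me^{-o(m)},\qquad L_m\zeta_m^2\le(\alpha\rho)^{2m\theta/\tau}e^{o(m)} .
$$

The first bound grows exponentially, the second decays exponentially, and $m^{-1}\log\zeta_m$ has a finite negative limit. Given a small $\zeta$, choose the largest $m$ with $\zeta_m\ge\zeta$. Then $\zeta_m=\zeta^{1+o(1)}$, and the conclusion holds for $p$ and all smaller exponents.

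Let $p_0$ be the supremum of the admissible exponents. If $q>1$, take $\theta=1$ and $\tau$ large; then (A.1) gives $p_0=2$.

If $q=1$ and $\alpha R>1$, take $\rho<\rho_0$ and

$$
\tau=\log(R/\rho)=\log(\alpha R)+\log\{1/(\alpha\rho)\}.
$$

By (A.1), (A.5) holds for $p=1$ and small $\theta$. It persists for slightly larger $p$, so $p_0>1$. With $\theta=1$, (A.5) holds whenever $2-p\ge8\log\{1/(\alpha\rho)\}/\log(\alpha R)$. Letting $\rho\uparrow\rho_0$ gives the stated bound. ∎

#### A.2.2 Proof of Theorem 1

Proposition 1 gives $p^*\ge p_0$. This proves (iii), the right inequality in (2.1), and $p^*>1$ when $q=1$ and $\alpha R>1$. The rest is divided into six steps.

**Step 1** ($p^*\ge q$ for $q\le1$). Take $h=cm^{-1/q}\sum_{j=m+1}^{2m}z^j$ in (A.4), with $c$ small. The coefficients of $a$ and $h$ agree up to lag $2m$. Hence $|a|_p^p\ge c^pm^{1-p/q}\to\infty$ for $p<q$.

**Step 2** (The upper bound in (i)). Let

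$$
H=M^{-1}\begin{pmatrix}0&\Psi\\ \Psi^{\mathsf H}&0\end{pmatrix}.
$$

Its eigenvalues have modulus in $[1/\kappa,1]$, and $\sum_{j\ge1}\|H_j\|_{\rm op}^q\le1$. By Lemma 2, $|e^{itH}|_q^q\le\exp(D_q|t|^q)$.

We construct a smooth function equal to $1/x$ on the spectrum of $H$. Define $K$ by $qK^q=2(D_q+1)$. Let $V=eK\sum_{l>n}l^{-1/q}U_l$, where the $U_l$ are independent and uniform on $[-1,1]$. For some integer $n\le C_q\kappa^{q/(1-q)}$ we have $|V|\le1/(4\kappa)$. In the characteristic function of $V$, each factor with $n<l\le(K|t|)^q$ has modulus at most $1/e$. Thus

$$
|\mathbb Ee^{itV}|\le\exp\{n+1-(K|t|)^q\}.
$$

The smooth function $\chi(x)=\mathbb P\{1/(2\kappa)\le|x-V|\le2\}$ equals 1 for $1/\kappa\le|x|\le1$. It vanishes near 0 and for $|x|>9/4$. Put $f(x)=\chi(x)/x$. The Fourier transforms satisfy $d\hat f/dt=-i\hat\chi$ and $|\hat\chi(t)|\le4|\mathbb Ee^{itV}|$, and $\hat f$ vanishes at infinity. Integrating from infinity gives

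$$
|\hat f(t)|\le C_q\exp\{n-(K|t|)^q/2\}.
$$

Since $f$ is supported in $(-\pi,\pi)$, we have $H^{-1}=f(H)=(2\pi)^{-1}\sum_{t\in\mathbb Z}\hat f(t)e^{itH}$. Subadditivity of $|\cdot|_q^q$ now yields

$$
|H^{-1}|_q^q\le C_qe^{qn}\sum_{t\in\mathbb Z}e^{-|t|^q}.
$$

The bound follows because $MA$ is a block of $H^{-1}$. As $\|A_j\|_{\rm F}\le\sqrt r\|A_j\|_{\rm op}$, it also bounds $\mathcal R_q$.

**Step 3** (Sharpness in (i)). For an integer $k\ge1$, let $f_k=\exp\{(z-z^{-1})/(2k)\}$. This function is unimodular, and $|f_k|_q^q\le\exp(D_qk^{-q})$ by Lemma 2. Put $m=\lfloor ck^q\rfloor$, where $e^{cD_q}=(\alpha R)^q$. By (A.1) and Fatou's lemma, a long enough partial Fourier sum $\varphi$ of $f_k$ satisfies $\|\varphi\|_\infty^m\le e^\delta$ and $|\varphi^k|_q^q\ge e^{1/4}$. Take

$$
h=\rho_0e^{-\delta}z^W\prod_{l=1}^m\varphi(z^{B^l}).
$$

Then $\|h\|_\infty\le\rho_0$ and $|h|_q\le\rho_0\alpha R\le R$. Choose the integer $B$ so large that no two terms of $\prod_l\varphi^k(z^{B^l})$ have the same exponent. Then choose $W$ so large that $h$ is a polynomial vanishing at 0 and $h^k$ shares no exponent with any other power of $h$. By (A.4), for $\delta\le1/2$,

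$$
|a|_q^q\ge(\alpha\rho_0e^{-\delta})^{kq}e^{m/4}\ge\exp(m/4-C\delta k),
$$

with $C$ free of $\delta$. Taking $k=\lfloor c'\delta^{-1/(1-q)}\rfloor$ with $c'$ small gives $\log\mathcal R_q\gtrsim\delta^{-q/(1-q)}$.

**Step 4** ($p^*\le1$ when $q=1$ and $\alpha R\le1$). We use Hölder's inequality for sequences in the form

$$
\|x\|_p\le\|x\|_1^{2/p-1}\|x\|_2^{2-2/p},\qquad1\le p\le2. \tag{A.6}
$$

Let $X=\Pi_2F$. Since $F=\Pi_1F\Pi_2$, we have $|X|_1\le\alpha R\le1$, and

$$
I-A=F(I+X)^{-1},\qquad (I+X)^{-1}=I-\Pi_2\Psi^{-1}F .
$$

In particular $\|(I+X)^{-1}\|_\infty\le\kappa$, and the parallelogram law gives $\|I-X\|_\infty^2\le4-\kappa^{-2}$. Therefore

$$
I-A=\tfrac12\sum_{k\ge0}F\{(I-X)/2\}^k .
$$

For the $k$-th summand, the sequence of Frobenius norms of its coefficients has $\ell_1$-norm at most $\sqrt rR$. By Parseval's identity, its $\ell_2$-norm is at most $\sqrt rR(1-\kappa^{-2}/4)^{k/2}$. By (A.6), $\mathcal R_p<\infty$ for every $p>1$.

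**Step 5** (The left inequality in (2.1)). Here $R>1$, so $M>2\delta$. Regard $Q_k$ as a noncommutative polynomial in $F$ and $F^{\mathsf H}$. Let $w(\cdot)$ be the sum of the moduli of the coefficients of such a polynomial, with weight $R^d$ on words of length $d$. Then $w$ is submultiplicative, $w(\Psi^{\mathsf H})=M$, and $w(Y)\le13/3$. The recurrence $\mathsf T_{k+1}(y)=2y\mathsf T_k(y)-\mathsf T_{k-1}(y)$ gives $w(Q_k)\le10^kM$.

A word of length $d\ge1$ expands into matrices of rank at most $r$ whose operator norms sum to at most $R^d$. Writing $Q_{k,j}$ for the Fourier coefficients of $Q_k$, we obtain

$$
\sum_{j\ge1}\|Q_{k,j}\|_{\rm F}\le\sqrt r\,10^kM.
$$

The empty word contributes $c_kI$ to $Q_k$, where $|c_k|\le1$. The range of $Q_k(z)-c_kI$ lies in the sum of the ranges of $F(z)$ and $F(z)^{\mathsf H}$, so its rank is at most $2r$. Parseval's identity then gives

$$
\sum_{j\ge1}\|Q_{k,j}\|_{\rm F}^2\le2r(M+1)^2.
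$$

By (A.2) and (A.6), $\mathcal R_p<\infty$ whenever $\varrho\,10^{2/p-1}<1$. This holds for $p=2-0.8/\kappa$, because $0.8\log10<2$.

**Step 6** (The order $\delta/R$). In view of (2.1), it remains to show that $2-p^*\lesssim\delta/R$ for $\alpha=1$, $R\ge6$ and $\delta\le1/3$. Let $b=R/3$ and $g(z)=\{1-(1-1/b)z\}^{-1}$. Then $|g|_1=\|g\|_\infty=b$, and $|g|\ge1/2$ on the closed disc.

Take $\Phi$ from Lemma 1 with $\theta=1$ and $\tau=1/2$, so that $k=2m$. With $\rho=1-2\delta/b$, define the scalar filter

$$
\Psi(z)=g(z)\{1+\rho b^{-1}g(z)\Phi(z^B)\}.
$$

Then $|\Psi|_1\le3b=R$. For large $m$, on the closed disc,

$$
|\Psi|\ge|g|\{1-(1-\delta/b)|g|/b\}\ge\delta .
$$

The last step holds because the middle expression is concave in $|g|\in[1/2,b]$, with endpoint values at least $3/8$ and $\delta$. So $\Psi\in\mathcal P$.

Now $1/\Psi(z)=\Xi(z,z^B)$, where

$$
\Xi(z,w)=\sum_{i\ge0}(-\rho/b)^ig(z)^{i-1}\Phi(w)^i .
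$$

This function is analytic near the closed bidisc, so its coefficients are summable. Hence the coefficient of $z^{j+Bl}$ in $1/\Psi$ tends to that of $z^jw^l$ in $\Xi$ as $B\to\infty$. By Lemma 1(b) and (c),

$$
\liminf_{B\to\infty}|1/\Psi|_p^p\ge(\rho/b)^{kp}\,|g^{k-1}|_p^p\,|\Phi^k|_p^p\ge\{\Lambda_p(1)\rho^{2p}\}^me^{-o(m)}.
$$

Here we used $|g^{k-1}|_p\ge|g^{k-1}|_2=b^ke^{-o(k)}$. By (A.1), $\mathcal R_p=\infty$ whenever $2-p\ge16\log(1/\rho)$, and $\log(1/\rho)\lesssim\delta/R$. ∎

#### A.2.3 Two auxiliary lemmas

**Lemma 1 (Randomly placed lags).** *Fix $0<p<2$ and $\theta,\tau>0$ with $\theta/\tau$ rational. Let $m\to\infty$ through the integers for which $k=m\theta/\tau$ is an integer. There are real polynomials $\Phi$ with $\Phi(0)=0$, and numbers $\beta=e^{-\gamma m+o(m)}$ with $\gamma>0$, such that:*

*(a) $\|\Phi\|_\infty\le1+o(1)$, $|\Phi|_1\le e^\tau$, $|\Phi|_q\le1+o(1)$ for each $q\in(1,2)$, and $\deg\Phi\le\beta^{-2}e^{o(m)}$;*

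*(b) $\Phi^k$ shares no exponent with $\Phi^i$ for any $i\ne k$;*

*(c) at least $\Lambda_p(\theta)^m\beta^{-p}e^{-o(m)}$ coefficients of $\Phi^k$ have modulus at least $\beta$.*

*Proof.* We first work on the $m$-torus. Put

$$
x(w)=\frac{\tau}{2m}\sum_{l=1}^m(w_l-w_l^{-1}),\qquad \phi=\sum_{d=0}^m\frac{x^d}{d!},\qquad G=\phi^k=\sum_{n\in\mathbb Z^m}G_nw^n .
$$

The function $x$ is purely imaginary with $|x|\le\tau$, so $\|\phi-e^x\|_\infty\le\tau^{m+1}/(m+1)!$. Consequently $\|G-e^{kx}\|_\infty$ decays faster than any exponential in $m$, and $\|G\|_\infty\le2$ for large $m$. The coefficients of $e^{kx}$ are $\prod_lJ_{n_l}(\theta)$.

Let $\pi_j=|J_j(\theta)|^p/\Lambda_p(\theta)$ and $\gamma=-\sum_j\pi_j\log|J_j(\theta)|\in(0,\infty)$. By the law of large numbers, $\prod_l|J_{n_l}(\theta)|=e^{-\gamma m+o(m)}$ uniformly on a set $\mathcal N$ of $\pi^{\otimes m}$-probability at least $1/2$. Hence, for some $\beta_0=e^{-\gamma m+o(m)}$,

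$$
|G_n|\ge\beta_0\ \text{ on }\mathcal N,\qquad \Lambda_p(\theta)^m\beta_0^{-p}e^{-o(m)}\le|\mathcal N|\le4\beta_0^{-2}.
$$

The last inequality follows from Parseval's identity.

We next pass to one variable. The support of $G$ lies in $\{\|n\|_1\le D\}$, where $D=km$. Choose a prime $P\in[400D/\beta_0^2,\,800D/\beta_0^2]$, and draw $\ell$ uniformly from $\{1,\dots,P\}^m$. For $n\in\mathcal N$, let

$$
\Omega_n=\sum_{d\ne0}G_{n+d}\,\mathbf 1\{d\cdot\ell\equiv0\bmod P\}.
$$

Only $d\in[-2D,2D]^m$ contribute, and $P>4D$. Each indicator therefore has mean $1/P$, so

$$
|\mathbb E\Omega_n|=|G(1,\dots,1)-G_n|/P\le4/P.
$$

Two indicators are independent unless their vectors $d$ are proportional modulo $P$. A proportionality class has at most $4D$ members, because one nonzero coordinate determines the member. Hence

$$
\operatorname{var}\Omega_n\le\frac{4D}P\sum_{n'}G_{n'}^2\le\frac{16D}P,\qquad \mathbb P(|\Omega_n|>\beta_0/2)\le\frac{128D}{P\beta_0^2}\le0.32 .
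$$

The probability that $n\cdot\ell\equiv n'\cdot\ell$ for another $n'\in\mathcal N$ is at most $|\mathcal N|/P\le0.01$. The probability that two entries of $\ell$ coincide is at most $m^2/P=o(1)$.

By averaging, some $\ell$ with distinct entries has the following property. On at least $|\mathcal N|/2$ residue classes modulo $P$, the coefficients of $G(z^{\ell_1},\dots,z^{\ell_m})$ have a sum of modulus at least $\beta_0/2$. All exponents lie in $[-DP,DP]$, so each class contains at most $3D$ of them. Each of these classes thus contains a coefficient of modulus at least $\beta=\beta_0/(6D)$.

Finally, put $\Phi(z)=z^W\phi(z^{\ell_1},\dots,z^{\ell_m})$ with $W=(2k+2)mP$. Then (c) holds. The exponents of $\Phi^i$ lie in $[i(W-mP),\,i(W+mP)]$, which gives (b) and the degree bound. The bounds on $\|\Phi\|_\infty$ and $|\Phi|_1$ follow from the definition of $\phi$. Moreover, $|\Phi-z^W|_1\le e^\tau$. Since the $\ell_l$ are distinct and $|e^x-1|\le|x|$, we also have $|\Phi-z^W|_2\le\tau/\sqrt{2m}+o(1)$. By (A.6), $|\Phi-z^W|_q\to0$ for $q>1$. ∎

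The next proof uses a complex shift in the manner of Combes and Thomas (1973), with a separate variable for each lag.

**Lemma 2 (Matrix exponentials).** *Let $q<1$, and let $H(z)=\sum_{j\in\mathbb Z}H_jz^j$ be Hermitian on $|z|=1$, with $|H|_q<\infty$. There is a constant $D_q>0$, depending only on $q$, such that for real $t$,*

$$
|e^{itH}|_q^q\le\exp\Big(D_q|t|^q\sum_{j\ge1}\|H_j\|_{\rm op}^q\Big).
$$

*Proof.* By Fatou's lemma we may assume that only finitely many $H_j$ are nonzero. Put $\mathbb H(w)=H_0+\sum_{j\ge1}(H_jw_j+H_j^{\mathsf H}w_j^{-1})$ and $x_j=2|t|\|H_j\|_{\rm op}$. When $|w_j|=e^{s_j}$, the anti-Hermitian part of $\mathbb H(w)$ has norm at most $2\sum_j\|H_j\|_{\rm op}\sinh|s_j|$. Therefore

$$
\|e^{it\mathbb H(w)}\|_{\rm op}\le\prod_j\exp\{x_j(e^{|s_j|}-1)\}.
$$

By Cauchy's estimate, the Laurent coefficient of $w^n$ has norm at most $\prod_jb(n_j,x_j)$, where

$$
b(n,x)=\inf_{s\ge0}e^{x(e^s-1)-|n|s}\le1\wedge(ex/|n|)^{|n|},\qquad b(0,x)=1.
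$$

The sum $\sum_nb(n,x)^q$ is at most $1+C_qx^q$ for $x\le1$, and at most $C_qx$ for $x>1$. In both cases it is at most $\exp(C_q'x^q)$. Multiply over $j$ and substitute $w_j=z^j$. The substitution only merges coefficients, so it cannot increase the sum of their $q$-th powers. ∎

### A.3 Proofs of the results in Section 3

Write $Z_j=T_1^{-1}\sum_{t>T_0}\varepsilon_ty_{t-j}'$ and $\|\Delta\|_T^2=T_1^{-1}\sum_{t>T_0}\|\sum_{j\le T_0}\Delta_jy_{t-j}\|_2^2$. The spectral density $f=\Psi\Sigma\Psi^{\mathsf H}$ satisfies $\mu I\preceq f\preceq CI$. We work on the event of Lemma 3, which is stated in Section A.3.4.

#### A.3.1 Proof of Theorem 2

Let $S=\{j\le T_0:\|A_j\|_{\rm F}>\sqrt r\zeta\}$, so that $s=|S|\le\mathcal R_p\zeta^{-p}$. By (A.3), $\sum_{j\notin S}\|A_j\|_{\rm F}^2\lesssim r\zeta^{2-p}$. Markov's inequality then gives

$$
b^2:=T_1^{-1}\sum_{t>T_0}\Big\|\sum_{j\notin S}A_jy_{t-j}\Big\|_2^2=O_P(r\zeta^{2-p}).
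$$

The tensor $\mathcal A_S$, which keeps the lags in $S$, is feasible in (3.1). Put $\Delta=\widehat{\mathcal A}-\mathcal A_S$. Its slices have rank at most $2r$, so $\sum_j\langle Z_j,\Delta_j\rangle\le\lambda\|\Delta\|_\ddagger/2$ when $C_1\ge3C_0$. Optimality of $\widehat{\mathcal A}$ gives

$$
\tfrac12\|\Delta\|_T^2\le\tfrac\lambda2\|\Delta\|_\ddagger+b\|\Delta\|_T+\lambda(2\|\Delta_S\|_\ddagger-\|\Delta\|_\ddagger).
$$

It follows that

$$
\tfrac14\|\Delta\|_T^2+\tfrac\lambda2\|\Delta\|_\ddagger\le U:=b^2+2\lambda\sqrt s\|\Delta\|_{\rm F}.
$$

By Lemma 3(b),

$$
\|\Delta\|_{\rm F}^2\lesssim U+\nu U^2/\lambda^2\lesssim U+(\nu b^2/\lambda^2)\,b^2+\nu s\|\Delta\|_{\rm F}^2 .
$$

Both $\nu s$ and $\nu b^2/\lambda^2$ are $O_P(\zeta^{2-p}\log^4T)=o_P(1)$. Hence $\|\Delta\|_{\rm F}^2\lesssim b^2+\lambda^2s$ with probability tending to one. Adding the error from the lags outside $S$ completes the proof. ∎

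#### A.3.2 Proof of Theorem 3

Put $s=\lceil\zeta^{-p}\log T\rceil$, $e=e(\widehat{\mathcal A})$ and $\Delta_j=\widehat A_j-A_j$. For large $T$, at least $2s$ lags have $\|A_j\|_{\rm F}\ge\zeta$. If $s$ of them exceed $T_0$, then $e\ge s\zeta^2$ and we are done. Otherwise, fix a set $S\subset\{1,\dots,T_0\}$ of $s$ such lags.

Let $d_t=\sum_{j\ge1}\Delta_jy_{t-j}$ and $\Xi_j=T_1^{-1}\sum_{t>T_0}d_ty_{t-j}'$, so that $\nabla_{B_j}\mathcal L(\widehat{\mathcal A})=\Xi_j-Z_j$. With probability tending to one,

$$
\sum_{j\in S}\|\Xi_j\|_{\rm F}^2\lesssim T_1^{-1}\sum_{t>T_0}\|d_t\|_2^2\lesssim(\nu T_0+\log T)\,e. \tag{A.7}
$$

The first inequality follows by duality from Lemma 3(b), applied to tensors supported on $S$, since $\nu s\to0$. For the second, apply Lemma 3(b) to the lags up to $T_0$. The contribution of the later lags does not depend on the estimator and has mean $\lesssim\sum_{j>T_0}\|A_j\|_{\rm F}^2\le e$, so Markov's inequality controls it.

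For $j\in S$, put $x_j=\langle Z_j,A_j\rangle/\|A_j\|_{\rm F}=\pm u'Z_jv$, so that $|x_j|\le C_0\zeta$. With $\lambda'=\lambda\wedge C_0\zeta$, we claim that

$$
|x_j-\lambda'|\le\|\Xi_j\|_{\rm F}+C\|\Delta_j\|_{\rm F}. \tag{A.8}
$$

If $\widehat A_j=0$, this holds because $\|\Delta_j\|_{\rm F}\ge\zeta$. Otherwise let $D_j=\widehat A_j/\|\widehat A_j\|_{\rm F}$. Then (3.2) reads $\langle Z_j,D_j\rangle-\lambda=\langle\Xi_j,D_j\rangle$. The matrix $D_j-A_j/\|A_j\|_{\rm F}$ has bounded rank and Frobenius norm at most $2\|\Delta_j\|_{\rm F}/\zeta$. Hence $|\langle Z_j,D_j\rangle-x_j|\le C\|\Delta_j\|_{\rm F}$. Since $|x_j-\lambda'|\le|x_j-\lambda|$, the claim follows.

Combining (A.7) and (A.8), and writing $x=(x_j)_{j\in S}$, we obtain

$$
(\nu T_0+\log T)\,e\gtrsim\sum_{j\in S}(x_j-\lambda')^2\ge\|x\|_2^2+\frac{s\lambda'^2}2-\frac2s\Big(\sum_{j\in S}x_j\Big)^2. \tag{A.9}
$$

For a fixed unit vector $b$, the variable $b'x$ is a sum of martingale differences with variance $\asymp1/T$. So the last term in (A.9) is $O_P(1/T)$, and $\mathbb E\|x\|_2^2\asymp s/T$.

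It remains to show that $\|x\|_2$ concentrates. The variable $b'x$ is bilinear in $(u'\varepsilon_t)$ and $(v'y_t)$, and its two partial gradients are convolutions with a unit vector. Uniformly in $b$, its gradient with respect to the innovations thus has norm at most

$$
\frac CT\Big(\sup_{|z|=1}\Big|\sum_{t=T_0+1}^Tu'\varepsilon_tz^t\Big|+\sup_{|z|=1}\Big|\sum_{t=1}^Tv'y_tz^t\Big|\Big).
$$

Each supremum is at most twice the maximum over a grid of $CT$ points, so it has second moment $O(T\log T)$. The Gaussian Poincaré inequality gives $\operatorname{var}\|x\|_2\lesssim\log T/T=o(s/T)$. Therefore $\|x\|_2^2\gtrsim s/T$ with probability tending to one, and (A.9) proves the theorem. ∎

#### A.3.3 Proof of Theorem 4

**Step 1** (Thresholding). Put $t=C_0\zeta$, and let $n$ be the number of singular values of $\Gamma(k)$ above $t$. By Weyl's inequality, $\widetilde\Gamma(k)$ has rank at most $n$. It is within $4t$, in operator norm, of the best rank-$n$ approximation to $\Gamma(k)$. Hence

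$$
\|\widetilde\Gamma(k)-\Gamma(k)\|_{\rm F}^2\lesssim nt^2+\sum_{i>n}\sigma_i(\Gamma(k))^2\le t^{2-q}\sum_i\sigma_i(\Gamma(k))^q .
$$

For $q\le1$, the map $X\mapsto\sum_i\sigma_i(X)^q$ is subadditive (McCarthy, 1967). For $k\ge1$, every term of $\Gamma(k)=\sum_{j\ge0}\Psi_{j+k}\Sigma\Psi_j'$, with $\Psi_0=I$, has rank at most $r$. Summing over $k$ gives

$$
\sum_{k=1}^{T_0}\|\widetilde\Gamma(k)-\Gamma(k)\|_{\rm F}^2\lesssim r\zeta^{2-q}.
$$

**Step 2** (Eigenvalue correction). Let $E_*=\widehat\Gamma(0)-\Gamma(0)$, and write

$$
\check\Gamma(k)=\Gamma(k)+E_*\mathbf 1\{k=0\}+E(k).
$$

For large $T$ we have $f+E_*\succeq\mu I/2$. The correction is the Frobenius projection onto the convex set $\{X\succeq\mu I/2\}$, so it does not increase the distance to $f+E_*$. Since $\Gamma(k)=0$ for $|k|>T_0$, the discrete Parseval identity gives

$$
\sum_{|k|\le T_0}\|E(k)\|_{\rm F}^2\lesssim r\zeta^{2-q}.
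$$

The block Toeplitz matrix $[\check\Gamma(k-j)]_{j,k\le T_0}$ is a principal submatrix of the corrected block circulant matrix. Its eigenvalues are therefore at least $\mu/2$.

**Step 3** (Inversion). Subtracting the population equations $\Gamma(k)=\sum_{j\ge1}A_j\Gamma(k-j)$ gives, for $1\le k\le T_0$,

$$
\sum_{j\le T_0}(\check A_j-A_j)\check\Gamma(k-j)=\Big\{E(k)-\sum_{j\le T_0}A_jE(k-j)\Big\}-A_kE_*+\sum_{j>T_0}A_j\Gamma(k-j).
$$

We sum squared Frobenius norms over $k$. By (A.3), the filter $I-\sum_{j\le T_0}A_jz^j$ is bounded on the circle, so the first term contributes $O(r\zeta^{2-q})$. The second contributes $O(r\zeta^2)$, because $\sum_k\|A_k\|_{\rm F}^2\lesssim r$. The third contributes $O(r/T^2)$ by (A.3). The eigenvalue bound of Step 2, together with (A.3), proves the upper bound.

**Step 4** (Minimax lower bound). Take $\Psi=I+h\,uv'$ with orthogonal unit vectors $u,v$ and $N(0,I)$ errors. Then $A_j=h_juv'$, and $u'y_t$ follows a Gaussian regression on the exogenous white noise $v'y_t$. Even if the presample values of $v'y_t$ are revealed, the Kullback–Leibler divergence between the models with $h$ and $\tilde h$ is $T|h-\tilde h|_2^2/2$.

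Let $h$ have $s=\lfloor\zeta^{-q}\rfloor$ coefficients equal to $c\zeta$ among the first $L$, and all others zero. For small $c$, these processes lie in $\mathcal P$. By the sparse Varshamov–Gilbert bound (Raskutti et al., 2011), there are $\exp\{c's\log(L/s)\}$ supports whose pairwise symmetric differences have size at least $s/2$. Here $\log(L/s)\ge(\log T)/6$, the divergences are $O(c^2s\log T)$, and the squared distances are at least $c^2s\zeta^2/2$. Fano's inequality with $c$ small completes the proof. ∎

#### A.3.4 One auxiliary lemma

Part (b) adapts the argument of Krahmer, Mendelson and Rauhut (2014) for random circulant matrices.

**Lemma 3 (Concentration).** *Let $\Psi\in\mathcal P$ have finite MA order, let Assumption 1 hold, and let $T_0\le T/2$. With probability at least $1-C/T$:*

*(a) $\|\widehat\Gamma(k)-\Gamma(k)\|_{\rm op}\le C_0\zeta$ for $0\le k\le T_0$, and $\|Z_j\|_{\rm op}\le C_0\zeta$ for $1\le j\le T_0$;*

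*(b) for all $\Delta\in\mathbb R^{N\times N\times T_0}$,*

$$
c\|\Delta\|_{\rm F}^2-C\nu\|\Delta\|_\ddagger^2\le\|\Delta\|_T^2\le C\|\Delta\|_{\rm F}^2+C\nu\|\Delta\|_\ddagger^2 .
$$

*Proof.* Let $\xi$ collect the finitely many $\xi_t$ involved.

For (a), fix unit vectors $u,v$. Each of $u'\widehat\Gamma(k)v$ and $u'Z_jv$ has the form $\xi'G\xi$, where $\operatorname{rank}G\le T$ and $\|G\|_{\rm op}\lesssim1/T$. Also $\mathbb EZ_j=0$. By the Hanson–Wright inequality (Rudelson and Vershynin, 2013), such a form is within $C(\sqrt x\|G\|_{\rm F}+x\|G\|_{\rm op})$ of its mean with probability at least $1-2e^{-x}$. Take $x=C(N+\log T)$, and apply a union bound over the lags and over $1/4$-nets for $u$ and $v$.

For (b), let $b=(b_1',\dots,b_{T_0}')'\in\mathbb R^{NT_0}$, and write $T_1^{-1/2}(\sum_jb_j'y_{t-j})_{t>T_0}=V_b\xi$. Then

$$
\|V_b\|_{\rm F}\asymp\|b\|_2,\qquad \|V_b\|_{\rm op}\lesssim T^{-1/2}\|b\|_*,\qquad\text{where }\|b\|_*=\sup_{|z|=1}\Big\|\sum_jb_jz^j\Big\|_2\le\|b\|_1 .
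$$

We use Theorem 3.1 of Krahmer et al. (2014) in the following form. Let $\mathcal V$ be a set of matrices with Frobenius radius $d_{\rm F}$ and operator-norm radius $d_{\rm op}$. For $x\ge1$, put $g=\gamma_2(\mathcal V,\|\cdot\|_{\rm op})+\sqrt x\,d_{\rm op}$, where $\gamma_2$ is Talagrand's functional. Then, with probability at least $1-2e^{-x}$,

$$
\sup_{V\in\mathcal V}\big|\|V\xi\|_2^2-\|V\|_{\rm F}^2\big|\lesssim g^2+d_{\rm F}\,g .
$$

We bound the entropy of the unit $\ell_1$-ball in $\|\cdot\|_*$ by Maurey's method. Each point of the ball is the mean of a random vector with values in $\{0,\pm e_1,\dots,\pm e_{NT_0}\}$. The average of $n$ independent copies is within $C\sqrt{\log T/n}$ of that point in expectation. This follows from the bounded differences inequality at each point of a grid of size $CT$ on the circle. There are at most $(2NT_0+1)^n$ such averages, so the entropy at scale $\omega\le1$ is $O(\omega^{-2}\log^2T)$. By a volume argument it is also at most $T^2\log(3/\omega)$.

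Take $\mathcal V=\{V_b:\|b\|_2\le1,\ \|b\|_1^2\le s\}$ and $x=2\log T$. Dudley's integral, split at $\omega=T^{-2}$, gives $g\lesssim\sqrt{s/T}\log^2T$, and $d_{\rm F}\lesssim1$. Now take a union bound over dyadic $s\le2NT_0$ and use homogeneity. For any fixed $c_1>0$, this gives

$$
\big|\|V_b\xi\|_2^2-\|V_b\|_{\rm F}^2\big|\le c_1\|b\|_2^2+C\,T^{-1}(\log T)^4\|b\|_1^2\qquad\text{for all }b .
$$

Choose $c_1$ small, and sum over the rows $b'$ of $(\Delta_1,\dots,\Delta_{T_0})$. By the Cauchy–Schwarz and Minkowski inequalities, the sum of $\|b\|_1^2$ over these rows is at most $N\|\Delta\|_\ddagger^2$. This proves (b). ∎
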